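\documentclass[9pt,shortpaper,twoside,web]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{The price of the $\ell^0$ constraint in\\ maximum hands-off control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what is lost when a maximum hands-off ($L^0$ optimal) control may use only $\beta$ inputs at a time.
We consider transfers to an equilibrium for linear time-invariant systems with $n$ states, no eigenvalue in the open right half-plane, and inputs in $[-1,1]$.
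Let $\tau$ be the time that $\beta$ channels would need to carry a given control if there were no dynamics.
We show that the $\ell^0$ constraint can always be met by extending the horizon by $5n^2\tau$ and multiplying the $L^0$ cost by at most $\sqrt{5n/2}$.
Both orders are optimal in the worst case, and $\sqrt n$ remains optimal for every extension polynomial in $n$.
Any fixed cost factor above one is attainable, but it can require an extension exponential in $n$, even with two inputs.
For real eigenvalues and $0<\eps\le1$, the worst-case extension for the factor $1+\eps$ is $((n-1)^2/\eps+O(n^2))\tau$.
Finally, we obtain polynomial bounds for rebalancing a mobility network with negligible travel times.
\end{abstract}

\begin{IEEEkeywords}
exponential sums, networked systems, optimal control, sparse control
\end{IEEEkeywords}

\section{Introduction}
A control signal can be sparse in two ways.
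Its $L^0$ norm is the total time for which the actuators work, and maximum hands-off control~\cite{NQN} minimizes this quantity.
Its $\ell^0$ norm at a given time is the number of actuators working at once, which is limited by the available channels or staff.
Ikeda, Sakurama, and Kashima~\cite{ISK} combined the two.
They minimize the $L^0$ cost of a state transfer with at most $\beta$ simultaneously active inputs, and they give conditions under which a convex relaxation has the same solutions.

Several other works treat constraints of this kind.
The work~\cite{KSC} derives optimality conditions for plants that share one channel, and the work~\cite{IN} studies time-optimal control with both measures of sparsity.
The work~\cite{Zua} constructs controls of unrestricted amplitude that use one actuator at a time, and the work~\cite{SOJ} approximates the controllability Gramian by sparse schedules in discrete time.
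See~\cite{survey} for a recent survey.
We are not aware of a result that compares the optimal $L^0$ costs with and without the $\ell^0$ constraint.
A designer who chooses $\beta$ needs this comparison: \emph{can a transfer that uses many actuators at once be made with a few at a time at nearly the same $L^0$ cost, and how much longer does it take?}

Without dynamics, McNaughton's scheduling rule~\cite{McN} gives the answer.
The cost does not change, and a time $\tau$ suffices, where $\tau$ is the larger of the total work divided by $\beta$ and the longest job.
With dynamics, a postponed action has a different effect, which further actions must correct.

This paper answers the question for transfers to an equilibrium of a time-invariant system with $n$ states, no eigenvalue in the open right half-plane, and inputs in $[-1,1]$.
Let $R_n(K)\tau$ be the extension of the horizon needed in the worst case when the cost may grow by a factor $K>1$.
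We prove that $R_n(K)$ has order $n^2$ for $K\ge\sqrt{5n/2}$, and that
\[
 c\exp(cn/K^2)\le R_n(K)\le\exp(Cn\log K/K^2)
\]
for $2\le K\le\sqrt{5n/2}$.
Moreover, $R_n(K)$ is finite for every $K>1$, and it is polynomially bounded in $n$ exactly when $K$ is at least of order $\sqrt n$.
The exponential growth comes from lightly damped oscillations.
It disappears when the eigenvalues lie in a fixed sector, and for real eigenvalues we find the exact leading term as $K\to1$.

The analysis shows that $R_n(K)$ is the best constant in a Remez-type inequality for exponential sums.
The case of this inequality that ignores the cost is the $L^1$ estimate of K\'os~\cite{Kos}, which already has order $n^2$; see also~\cite{Erd}.
What is new is the dependence on $K$.
The Tur\'an--Nazarov inequality~\cite{Naz} does not give it, since its constant is exponential in $n$ however small the exceptional set is.
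Our upper bounds combine a continuous version of the product construction of Hal\'asz and K\'os with the passage to powers that Barvinok~\cite{Bar} used to approximate convex bodies.
Our main lower bounds use small power sums, an idea that Bourgain~\cite[Appendix]{GMP} and Queff\'elec~\cite{Que} applied to Sch\"affer's problem on inverse matrices, where a $\sqrt n$ law also holds.

As an application, we take the vehicle-sharing model of~\cite{ISK} with constant coefficients and negligible travel times.
There the worst-case extension is polynomial in the number of stations, for every number of staff teams.

Section~\ref{sec:math} fixes the notation, and Section~\ref{sec:form} states the problem.
Section~\ref{sec:analysis} reduces it to a scalar inequality, proves the bounds, and gives an example.
Section~\ref{sec:app} treats mobility networks, and Section~\ref{sec:concl} concludes.

\section{Mathematical Preliminaries}\label{sec:math}
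For $a\in\mathbb R^m$, $\|a\|_{\ell^0}$ is the number of nonzero entries, $|a|$ is the vector of absolute values, and $\|a\|_{\ell^1}\triangleq\sum_j|a_j|$.
With $\mu_L$ the Lebesgue measure, a function $u$ with components $u_j$ has
\[
 \|u\|_{L^0}\triangleq\sum_j\mu_L(\{t:u_j(t)\ne0\}),\quad
 \|u\|_{L^1}\triangleq\sum_j\int|u_j|\,dt.
\]
We write $(a)_+\triangleq\max\{a,0\}$ and $\hat g(y)\triangleq\int g(t)e^{\ii yt}dt$.
The Legendre and Chebyshev polynomials of degree $p$ are $P_p$ and $\cT_p$.
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

Let $S_\infty$ be the closed right half-plane, and for $0\le\kappa<\infty$ let
$S_\kappa\triangleq\{\lambda\in S_\infty:|\im\lambda|\le\kappa\re\lambda\}$.
For $\kappa\in[0,\infty]$, let $\cA_{n,\kappa}$ be the set of $A\in\mathbb R^{n\times n}$ such that all eigenvalues of $-A$ lie in $S_\kappa$.
Jordan blocks are allowed.
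Let $\cE_{n,\kappa}$ be the set of functions $f:\mathbb R\to\mathbb C$ such that
\[
 \prod_{l=1}^n\Bigl(\frac{d}{dt}-\lambda_l\Bigr)f=0
 \quad\text{for some }\lambda_1,\dots,\lambda_n\in S_\kappa.
\]
This set is invariant under scalar multiples, translations, and positive rescalings of time.
We use three further facts.
\begin{enumerate}
\item[(F1)] Each $f\in\cE_{n,\kappa}$ is a limit, in $C^1$ on compact intervals, of sums $\sum_{l=1}^nc_le^{\lambda_lt}$ with distinct $\lambda_l\in S_\kappa$. To see this, perturb the roots and keep the initial data.
\item[(F2)] Each real $f\in\cE_{n,\kappa}$ equals $\rho^\top e^{-At}b$ for some $A\in\cA_{n,\kappa}$ and $\rho,b\in\mathbb R^n$. Indeed, its minimal differential equation is real, and we can add zero roots and take a companion matrix.
\item[(F3)] If $f\in\cE_{n,\infty}$, then $f^k\in\cE_{N,\infty}$ with $N=\binom{n+k-1}{k}$. Indeed, the $k$-fold products of solutions span a space of dimension at most $N$ that is closed under differentiation, and their exponents lie in $S_\infty$.
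\end{enumerate}

\section{Problem Formulation}\label{sec:form}
\subsection{System Description}
Consider the system
\begin{equation}\label{eq:sys}
 \dot x(t)=Ax(t)+Bu(t),\quad x(0)=x_0,
\end{equation}
where $n\ge2$, $A\in\cA_{n,\infty}$, and $B\in\mathbb R^{n\times m}$.
A \emph{control} is a measurable function with values in $[-1,1]^m$.
For $\beta\in\{1,\dots,m\}$, it is \emph{$\beta$-sparse} if $\|u(t)\|_{\ell^0}\le\beta$ for all $t$.
The target $x_d$ is always an equilibrium, that is, $Ax_d=0$.
Hence $x(T)=x_d$ if and only if
\begin{equation}\label{eq:steer}
 \int_0^Te^{-At}Bu(t)\,dt=x_d-x_0.
\end{equation}
The following is the time-invariant case of~\cite[Problem~3]{ISK}, with the two-sided inputs of~\cite[Remark~4]{ISK}.

\begin{problem}\label{prob:sparse}
Given $A$, $B$, $x_0$, $x_d$, $T$, and $\beta$, solve
\[
\begin{aligned}
 &\underset{u}{\text{minimize}}&&\|u\|_{L^0}\\
 &\text{subject to}&&\eqref{eq:sys},\quad x(T)=x_d,\\
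 &&&u(t)\in[-1,1]^m,\quad\|u(t)\|_{\ell^0}\le\beta\quad\forall t\in[0,T].
\end{aligned}
\]
\end{problem}

Denote the infimum by $V_\beta(T)$, with $V_\beta(T)=\infty$ if the problem is infeasible.
It is nonincreasing in $T$, because a control can be extended by zero.
The case $\beta=m$ is maximum hands-off control.

\subsection{Main Problem}
We measure time in units of
\[
 \tau_\beta(u)\triangleq\max\Bigl\{\frac{\|u\|_{L^0}}{\beta},\ \max_j\|u_j\|_{L^0}\Bigr\},
\]
the time in which $\beta$ channels could carry $u$ if $A$ were zero.
For a control on $[0,T]$ we have $\tau_\beta(u)\le mT/\beta$.

\begin{problem}\label{prob:main}
Given $n$, $\kappa$, and $K>1$, call $R>0$ \emph{admissible} if the following holds for all $A\in\cA_{n,\kappa}$ and all $m,B,\beta,x_0,x_d,T$.
Whenever a control $u$ steers $x_0$ to $x_d$ in time $T$, some $\beta$-sparse control $w$ does so in time $T+R\,\tau_\beta(u)$ with
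\[
 \|w\|_{L^0}\le K\|u\|_{L^0}.
\]
Find the infimum $R_{n,\kappa}(K)$ of the admissible numbers.
\end{problem}

We abbreviate $R_n\triangleq R_{n,\infty}$.

\begin{rmk}\label{rmk:needed}
Neither the spectral condition nor the two-sided inputs can be dropped.
For $\dot x=x+u_1+u_2$, the state $3/2$ can be steered to zero, but not by a $1$-sparse control on any horizon.
Next, take a double integrator with two identical inputs and $u_1=u_2=1$ on $[0,1]$.
By~\eqref{eq:steer}, a control $w$ makes the same transfer only if $g=w_1+w_2$ satisfies $\int g=2$ and $\int tg=1$.
If $w$ is nonnegative and $1$-sparse, then $0\le g\le1$, and $\int g=2$ forces $\int tg\ge2$.
\end{rmk}

\section{Analysis}\label{sec:analysis}
We begin with a standard consequence of Lyapunov's convexity theorem.
It needs no normality assumption, since we compare optimal values and not sets of solutions.

\begin{lemma}[discreteness]\label{lem:disc}
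Let $\tilde u$ be a control on a bounded interval with $\|\tilde u(t)\|_{\ell^1}\le\beta$ for all $t$.
Then some $\beta$-sparse control $w$ with values in $\{0,\pm1\}^m$ has the same terminal state and satisfies $\|w_j\|_{L^0}=\|\tilde u_j\|_{L^1}$ for all $j$.
\end{lemma}
\begin{IEEEproof}
Let $Z\triangleq\{z\in\{0,\pm1\}^m:\|z\|_{\ell^0}\le\beta\}$.
The polytope $\{a\in[0,1]^m:\sum_ja_j\le\beta\}$ contains $|\tilde u(t)|$ and has binary vertices.
Triangulating it and restoring the signs gives measurable weights $p_z(t)\ge0$, $z\in Z$, with sum one and
$(\tilde u(t),|\tilde u(t)|)=\sum_zp_z(t)(z,|z|)$.
By Lyapunov's theorem in the form of~\cite{DWW}, for any integrable vector functions $F_z$ there is a measurable partition $\{E_z\}$ of the interval with
$\sum_z\int_{E_z}F_z=\sum_z\int p_zF_z$.
Take $F_z(t)=(e^{-At}Bz,|z|)$ and put $w=z$ on $E_z$.
\end{IEEEproof}

The next theorem removes $B$, $m$, $\beta$, and $T$ from the problem.

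\begin{theorem}[equivalence]\label{thm:equiv}
A number $R>0$ is admissible if and only if
\begin{equation}\label{eq:star}
 |f(0)|\le K\eta+\int_0^R(|f(t)|-\eta)_+\,dt
\end{equation}
for all real $f\in\cE_{n,\kappa}$ and all $\eta\ge0$.
\end{theorem}
\begin{IEEEproof}
Suppose that~\eqref{eq:star} holds, and let $u$ be as in Problem~\ref{prob:main}.
We may assume $\tau\triangleq\tau_\beta(u)>0$.
Let $\mathcal G$ be the set of measurable $g:[0,R]\to[-1,1]$ with $\|g\|_{L^1}\le K$.
We claim that some $g\in\mathcal G$ satisfies
\begin{equation}\label{eq:kernel}
 \int_0^Rg(s)e^{-\tau As}\,ds=I.
\end{equation}
The integrals on the left form a compact convex set, since $\mathcal G$ is convex and weakly compact in $L^2$.
If this set misses $I$, separation gives a real matrix $Q$ such that $f(s)=\operatorname{Tr}(Qe^{-\tau As})$ satisfies $f(0)>\int gf$ for all $g\in\mathcal G$.
Here $f\in\cE_{n,\kappa}$ by the Cayley--Hamilton theorem.
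If $R\le K$, put $E=[0,R]$ and $\eta=0$.
Otherwise choose $E\subset[0,R]$ of measure $K$ and $\eta\ge0$ with $|f|\ge\eta$ on $E$ and $|f|\le\eta$ on $[0,R]\setminus E$.
For $g=1_E\operatorname{sgn}f\in\mathcal G$, the integral $\int gf$ equals the right side of~\eqref{eq:star}.
This contradiction proves the claim.

Extend $u$ by zero and define
\[
 \tilde u(t)\triangleq\int_0^Rg(s)u(t-\tau s)\,ds,\quad 0\le t\le T+R\tau.
\]
By~\eqref{eq:kernel} and Fubini's theorem, $\int e^{-At}B\tilde u=\int e^{-At}Bu$, so $\tilde u$ makes the same transfer.
We have $|\tilde u_j(t)|\le\|u_j\|_{L^0}/\tau$, whence $|\tilde u_j(t)|\le1$ and $\|\tilde u(t)\|_{\ell^1}\le\beta$.
Also $\|\tilde u_j\|_{L^1}\le K\|u_j\|_{L^0}$.
Lemma~\ref{lem:disc} now gives the required $w$.

Conversely, let $R$ be admissible, and write a real $f\in\cE_{n,\kappa}$ as in (F2).
Take $B=[b,\dots,b]$ with $m$ columns, $\beta=1$, $T=1/m$, $u_j\equiv1$, and $x_d=0$, and define $x_0$ by~\eqref{eq:steer}.
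Then $\|u\|_{L^0}=\tau_1(u)=1$.
For the resulting $w$, the sum $g=\sum_jw_j$ satisfies $|g|\le1$ and $\|g\|_{L^1}\le K$.
By~\eqref{eq:steer} and $|f|\le\eta+(|f|-\eta)_+$,
\[
 \Bigl|m\int_0^{1/m}f\Bigr|=\Bigl|\int gf\Bigr|\le K\eta+\int_0^{R+1/m}(|f|-\eta)_+.
\]
Letting $m\to\infty$ gives~\eqref{eq:star}.
\end{IEEEproof}

\begin{rmk}
The proof gives $\|w_j\|_{L^0}\le K\|u_j\|_{L^0}$ for each $j$.
Hence all upper bounds below also hold for component-wise $L^0$ budgets, as used in~\cite[Problem~1]{ISK}.
\end{rmk}

We next prepare two lemmas for the upper bounds.
For purely imaginary exponents, estimates similar to~\eqref{eq:L2} and~\eqref{eq:markov} appear in~\cite[Theorems~2.1 and~9.1]{Erd}.

\begin{lemma}\label{lem:kernel}
For $f\in\cE_{n,\infty}$ and $\eta\ge0$,
\begin{align}
 |f(0)|&\le\sqrt{5n/2}\,\eta+5n\int_0^n(|f(t)|-\eta)_+\,dt,\label{eq:L1}\\
 |f(0)|^2&\le5n\int_0^ne^{-2t}|f(t)|^2\,dt.\label{eq:L2}
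\end{align}
If $f\in\cE_{n,\kappa}$ with $\kappa<\infty$, then also
\begin{equation}\label{eq:markov}
 |f'(0)|\le Cn(\sqrt n+\kappa)\max_{[0,n]}|f|.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\psi(t)=5(1-t)^3$ on $[0,1]$ and $\psi=0$ elsewhere.
Then $\int\psi=5/4$ and $\int t\psi=1/4$.
The function $2\re\hat\psi-|\hat\psi|^2$ is the Fourier transform of $\chi(|t|)$, where
\[
 \chi(t)\triangleq\psi(t)-\int_0^1\psi(s)\psi(s+t)\,ds,\quad t\ge0.
\]
For $t\ge0$ we have $\psi''(t)=30(1-t)_+$, so $\psi''(s+t)\le(1-s)\psi''(t)$ for $s\in[0,1]$.
Since $\int(1-s)\psi(s)\,ds=1$, it follows that $\chi''\ge0$.
Thus $\chi(|t|)=\int_0^1\chi''(s)(s-|t|)_+\,ds$ is a positive mixture of triangles, and its transform is nonnegative.
This means $|1-\hat\psi|\le1$, and by convexity
\begin{equation}\label{eq:passive}
 |1-a\hat\psi(y)|\le1\quad\forall a\in[0,1],\ y\in\mathbb R.
\end{equation}

By (F1), we may assume $f=\sum_lc_le^{\lambda_lt}$.
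Write $\lambda_l=\sigma_l+\ii\omega_l$ and define $a_l$ by
\[
 \frac1{a_l}\triangleq\int\psi(t)e^{(\sigma_l-1)t}dt\ge\frac54+\frac{\sigma_l-1}{4}=1+\frac{\sigma_l}4.
\]
Put $\Gamma_l(t)=a_l\psi(t)e^{-\ii\omega_lt}$, $G_0=0$, and
\[
 G_l\triangleq G_{l-1}+\Gamma_l-\Gamma_l*G_{l-1},\qquad G\triangleq G_n.
\]
Then $G_l$ is supported in $[0,l]$, is $C^1$ on $[0,\infty)$, and has $G_l(0)=5\sum_{k\le l}a_k\in[0,5n]$.
For every $z\in\mathbb C$,
\begin{equation}\label{eq:product}
 1-\int G_l(t)e^{zt}dt=\prod_{k\le l}\Bigl(1-\int\Gamma_k(t)e^{zt}dt\Bigr).
\end{equation}
The $k$-th factor vanishes at $z=\lambda_k-1$, and hence
\begin{equation}\label{eq:repr}
 f(0)=\int_0^nG(t)e^{-t}f(t)\,dt.
\end{equation}

By~\eqref{eq:passive} and~\eqref{eq:product}, $|1-\hat G_l|\le1$, that is, $|\hat G_l|^2\le2\re\hat G_l$.
The function equal to $G_l(t)$ for $t\ge0$ and to $\overline{G_l(-t)}$ for $t<0$ is continuous and compactly supported.
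Its transform $2\re\hat G_l$ is nonnegative, and therefore integrable.
Fourier inversion and Plancherel's theorem give
\begin{equation}\label{eq:G}
 |G_l(t)|\le G_l(0)\le5n,\qquad\|G_l\|_{L^2}^2\le G_l(0)\le5n.
\end{equation}
In particular, $\int|G|e^{-t}dt\le\sqrt{5n/2}$.
Now~\eqref{eq:L1} follows from~\eqref{eq:repr} and $|f|\le\eta+(|f|-\eta)_+$, and~\eqref{eq:L2} follows from the Cauchy--Schwarz inequality.

Finally, let $\kappa<\infty$, so that $a_l|\omega_l|\le4\kappa$.
With derivatives taken on $[0,\infty)$,
\[
 G_l'-G_{l-1}'=(\Gamma_l'-\Gamma_l'*G_{l-1})-\Gamma_l(0)G_{l-1}.
\]
Since $|1-\hat G_{l-1}|\le1$, the first term has $L^2$ norm at most $\|\Gamma_l'\|_{L^2}\le C(1+\kappa)$.
The second has norm at most $5\sqrt{5n}$.
Thus $\|G'\|_{L^2}\le Cn(\sqrt n+\kappa)$.
Applying~\eqref{eq:repr} to $f'$ and integrating by parts gives
\[
 f'(0)=-G(0)f(0)-\int_0^n(G'-G)e^{-t}f\,dt.
\]
Together with~\eqref{eq:G}, this proves~\eqref{eq:markov}.
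\end{IEEEproof}

\begin{lemma}\label{lem:level}
Let $\delta>0$.
Suppose that every real $h\in\cE_{n,\kappa}$ with
\begin{equation}\label{eq:h}
 h(0)=1,\qquad|h(t)|\le\frac1{1-t}\quad\forall t\in[0,1)
\end{equation}
satisfies $\mu_L(\{t\in[0,1):|h(t)|\ge1/K\})\ge\delta$.
Then $R=K/\delta$ is admissible.
\end{lemma}
\begin{IEEEproof}
We verify~\eqref{eq:star}, and may assume $y\triangleq|f(0)|>K\eta$.
Let $t_0$ maximize $(R-t)|f(t)|$ on $[0,R]$, and put $r=R-t_0$ and $Y=|f(t_0)|$.
Then $rY\ge Ry>0$, so $Y\ge y$.
The function $h(t)=f(t_0+rt)/f(t_0)$ satisfies~\eqref{eq:h}.
Therefore
\begin{align*}
 \int_0^R(|f|-\eta)_+&\ge\delta r\Bigl(\frac YK-\eta\Bigr)
 =\frac{rY}{R}\Bigl(1-\frac{K\eta}Y\Bigr)\\
 &\ge y\Bigl(1-\frac{K\eta}{y}\Bigr)=y-K\eta,
\end{align*}
as required.
\end{IEEEproof}

The main lower bounds use undamped oscillators that start in phase and do not realign for a long time.
One input cannot finish the work while they are in phase, and later work is inefficient.

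\begin{lemma}\label{lem:osc}
Let $M$ and $q$ be positive integers with $2q\le n$.
Suppose that $\omega_1,\dots,\omega_q\in[-\pi,\pi]$ are multiples of $2\pi/M$ and that
\begin{equation}\label{eq:bias}
 \Bigl|\frac1q\sum_{l=1}^q\cos(\nu\omega_l)\Bigr|\le\delta\triangleq\frac1{32K},\quad\nu=1,\dots,M-1.
\end{equation}
Then there is an instance of Problem~\ref{prob:sparse} with $A=-A^\top$ and $m=2$ such that $V_2(2)\le4$ and $V_1(M/2)>4K$.
Moreover, $R_n(K)\ge(M-4)/8$.
\end{lemma}
\begin{IEEEproof}
Let $\varphi(t)=\sin^2(\pi t/2)/(\pi t/2)^2$, whose transform is $2(1-|y|/\pi)_+$.
For $|\omega|\le\pi$, Poisson summation gives
\[
 \sum_{\nu\in\mathbb Z}\varphi(t-\nu)\cos(\nu\omega)=2(1-|\omega|/\pi)\cos(\omega t).
\]
In particular, $\sum_\nu\varphi(t-\nu)=2$.
Define
\[
 f(t)\triangleq\frac2q\sum_{l=1}^q\Bigl(1-\frac{|\omega_l|}\pi\Bigr)\cos(\omega_lt),\quad
 \Phi(t)\triangleq\sum_{k\in\mathbb Z}\varphi(t-kM).
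\]
The average in~\eqref{eq:bias} has period $M$ in $\nu$ and equals one at $\nu=0$.
Hence $|f-\Phi|\le2\delta$.
Since $\Phi$ is even and has period $M$, we have $\int_0^{M/2}\Phi=\frac12\int_{\mathbb R}\varphi=1$.
Also $\int_0^2\Phi\ge\int_0^2\varphi\ge1-2/\pi^2>3/4$.

Write $f=\rho^\top e^{-At}b$, where $A$ is a direct sum of $2\times2$ skew-symmetric blocks and zeros.
Take $B=[b,b]$, $u_1=u_2=1$ on $[0,2]$, and $x_d=0$, and define $x_0$ by~\eqref{eq:steer}.
Then $\|u\|_{L^0}=\tau_1(u)=4$.
If a $1$-sparse $w$ makes the same transfer within time $M/2$, then $g=w_1+w_2$ satisfies $|g|\le1$ and
\[
 \frac32-8\delta\le2\int_0^2f=\int gf\le1+2\delta\|w\|_{L^0}.
\]
Thus $\|w\|_{L^0}\ge1/(4\delta)-4=8K-4>4K$.
Every admissible $R$ therefore satisfies $2+4R>M/2$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}[trade-off]\label{thm:main}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] $R_n(K)\le5n^2$ for $K\ge\sqrt{5n/2}$, and $R_n(K)\ge n^2/4$ for all $K>1$.
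\item[(ii)] $R_n(K)\le\exp(Cn\log K/K^2)$ for $2\le K\le\sqrt{5n/2}$, and $R_n(K)\ge c\exp(cn/K^2)$ for all $K>1$.
\item[(iii)] If $d\ge2$ is an integer and $1<K\le\sqrt n/(64d)$, then $R_n(K)\ge((n/4)^d-5)/8$.
\item[(iv)] For $0<\eps\le1$,
\[
 \tfrac14(5\eps)^{-\lfloor n/2\rfloor/2}\le R_n(1+\eps)\le(2/\eps)^{Cn}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Part (i).}
Applying~\eqref{eq:L1} to $f(5nt)$ gives~\eqref{eq:star} with $R=5n^2$.
For the lower bound, let $R$ be admissible, $r=\lceil n/2\rceil$, and
$p(t)=\sum_{l=0}^{r-1}(2l+1)P_l(1-2t/R)$.
Then $p(0)=r^2$ and $\int_0^Rp^2=Rr^2$.
Since $p^2$ has degree less than $n$, it lies in $\cE_{n,0}$.
With $f=p^2$ and $\eta=0$, \eqref{eq:star} gives $R\ge r^2\ge n^2/4$.

\emph{Upper bounds in (ii) and (iv).}
Let $k\ge1$ and $N=\binom{n+k-1}{k}$.
We first show that
\begin{equation}\label{eq:power}
 5N\le K^{2k}\ \Longrightarrow\ R_n(K)\le80kN^2K\le4kK^{4k+1}.
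\end{equation}
Let a real $h\in\cE_{n,\infty}$ satisfy~\eqref{eq:h}, and put $\theta=1/(4kN)$.
By (F3), we may apply~\eqref{eq:L2} to $h(\theta t)^k$ with $N$ in place of $n$:
\[
 1\le5N\int_0^Ne^{-2t}h(\theta t)^{2k}\,dt.
\]
The points where $|h(\theta t)|<1/K$ contribute at most $1/2$ to the right side.
On $[0,N]$ we have $h(\theta t)^{2k}\le(1-1/(4k))^{-2k}\le2$.
Hence the remaining points have measure at least $1/(20N)$.
Lemma~\ref{lem:level} with $\delta=\theta/(20N)$ proves~\eqref{eq:power}.

The binomial series gives $N\le\xi^{-k}(1-\xi)^{-n}$ for $0<\xi<1$.
For (ii), take $\xi=2/K^2\le1/2$, so that $(1-\xi)^{-1}\le4^\xi$ and $N\le K^{2k}2^{4n/K^2-k}$.
Then~\eqref{eq:power} applies with $k=\lceil4n/K^2\rceil+3\le14n/K^2$, and gives $R_n(K)\le K^{8k}$.

For (iv), take $K=1+\eps$ and $\xi=1/K$, so that $N\le K^k(2/\eps)^n$.
Let $k$ be the least integer with $K^k\ge5(2/\eps)^n$.
Then $K^k\le10(2/\eps)^n$ and $k\le K^k/\eps$, and~\eqref{eq:power} gives the bound.

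\emph{Lower bound in (ii).}
Let $q=\lfloor n/2\rfloor$, $\delta=1/(32K)$, and $M=\lceil\frac12e^{q\delta^2/2}\rceil$.
Choose the $\omega_l$ independently and uniformly among the multiples of $2\pi/M$ modulo $2\pi$.
For $0<\nu<M$, each $\cos(\nu\omega_l)$ has mean zero.
By Hoeffding's inequality, \eqref{eq:bias} fails with probability at most $2(M-1)e^{-q\delta^2/2}<1$.
Lemma~\ref{lem:osc} gives $R_n(K)+1/2\ge M/8$.
Since $R_n(K)\ge1$ by (i), we obtain $R_n(K)\ge M/12$.

\emph{Part (iii).}
We use the following theorem of Katz~\cite{Katz}, which was applied to power sums in~\cite{And}.
If $\gamma$ generates $\mathbb F_{q^d}$ over $\mathbb F_q$ and $\chi$ is a nontrivial multiplicative character of $\mathbb F_{q^d}$, then
\[
 \Bigl|\sum_{a\in\mathbb F_q}\chi(\gamma-a)\Bigr|\le(d-1)\sqrt q.
\]
The hypothesis implies $n\ge4$, so there is a prime $q\in[n/4,n/2]$.
Let $M=q^d-1$, let $\gamma$ be a primitive element, and write $\gamma-a=\gamma^{l_a}$.
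Choose $\omega_a\in[-\pi,\pi]$ congruent to $2\pi l_a/M$ modulo $2\pi$.
For $0<\nu<M$, the character $\gamma^l\mapsto e^{2\pi\ii\nu l/M}$ is nontrivial.
Hence the left side of~\eqref{eq:bias} is at most $2d/\sqrt n\le1/(32K)$, and Lemma~\ref{lem:osc} applies.

\emph{Lower bound in (iv).}
By (i), we may assume $\eps<1/5$.
Let $R$ be admissible and $q=\lfloor n/2\rfloor$, and take rationally independent $\omega_1,\dots,\omega_q$.
Apply~\eqref{eq:star} with $\eta=1-2\eps$ to $f(t)=q^{-1}\sum_l\cos(\Omega\omega_lt)$, and let $\Omega\to\infty$.
By Weyl's equidistribution theorem,
\[
 \eps\le1-(1+\eps)\eta\le R\,\mathbb E(|X|-\eta)_+\le4\eps R\,\mathbb P(X>\eta),
\]
where $X=q^{-1}\sum_l\cos\phi_l$ and the $\phi_l$ are independent and uniform on $[-\pi,\pi]$.
Since $1-\cos\phi\ge2\phi^2/\pi^2$ on this interval, Markov's inequality gives
\[
 \mathbb P(X>\eta)\le e^{q/2}\bigl(\mathbb E\,e^{-(1-\cos\phi_1)/(4\eps)}\bigr)^q\le(e\pi\eps/2)^{q/2}.
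\]
As $e\pi/2<5$, the bound follows.
\end{IEEEproof}

Parts (i)--(iii) show that $R_n(K)$ is polynomially bounded in $n$ exactly when $K/\sqrt n$ is bounded away from zero.
In terms of Problem~\ref{prob:sparse}, the theorem has the following consequence.

\begin{corollary}\label{cor:value}
Let $A\in\cA_{n,\infty}$ and $Ax_d=0$, and put $T_\beta^*\triangleq\inf\{T:V_\beta(T)<\infty\}$.
For every $\beta\in\{1,\dots,m\}$,
\[
 \lim_{T\to\infty}V_\beta(T)=\lim_{T\to\infty}V_m(T),\qquad
 T_\beta^*\le\Bigl(1+\frac{5n^2m}\beta\Bigr)T_m^*.
\]
\end{corollary}
\begin{IEEEproof}
The equality follows from $V_\beta\ge V_m$ and the finiteness of $R_n(1+\eps)$ for every $\eps>0$.
The inequality follows from Theorem~\ref{thm:main}(i) and $\tau_\beta(u)\le mT/\beta$.
\end{IEEEproof}

\begin{rmk}
The repeated column in Lemma~\ref{lem:osc} is not essential.
At the price of doubling $n$, one can take two decoupled copies of $(A,b)$ that share a channel.
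Then $\int w_jf=\int u_jf$ for $j=1,2$, and the sum of these identities is all that the proof uses.
\end{rmk}

Damping removes the exponential growth.
The comparison with polynomials used in the next proof goes back to Pinkus and Smith~\cite{Smi}; see~\cite[Lemma~12.9]{Erd}.

\begin{theorem}[damped systems]\label{thm:damped}
Let $n\ge2$, $0<\eps\le1$, and $\kappa<\infty$. Then
\begin{gather}
 \frac{(n-1)^2}\eps\le R_{n,0}(1+\eps)\le\frac{(n-1)^2}\eps+5n^2,\label{eq:real}\\
 R_{n,\kappa}(1+\eps)\le\frac{Cn^2(\sqrt n+\kappa)}\eps.\label{eq:sector}
\end{gather}
\end{theorem}
\begin{IEEEproof}
Put $p=n-1$.
Recall that $\cT_p$ is increasing and convex on $[1,\infty)$, with $\cT_p(1+2\xi)\ge1+2p^2\xi$ for $\xi\ge0$.

\emph{Lower bound in~\eqref{eq:real}.}
Since admissibility persists when $R$ increases, it suffices to consider an admissible $R>1$.
The polynomial $f(t)=\cT_p(1+2(1-t)/(R-1))$ satisfies $|f|\le1$ on $[1,R]$.
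It is convex and at least one on $[0,1]$, and $f(1)=1$.
With $\eta=1$, \eqref{eq:star} gives $f(0)\le1+\eps+(f(0)-1)/2$.
Hence $2p^2/(R-1)\le f(0)-1\le2\eps$.

\emph{Upper bound in~\eqref{eq:real}.}
By (F1), it suffices to prove~\eqref{eq:star} for sums $f$ with distinct exponents $\lambda_l\ge0$.
For $\mathbf t=(t_0,\dots,t_p)$, the Harish-Chandra--Itzykson--Zuber formula~\cite{IZ} states that
\[
 \det[e^{\lambda_lt_k}]=c_n\Delta(\lambda)\Delta(\mathbf t)\int e^{\sum_{l,k}\lambda_l|U_{lk}|^2t_k}\,dU.
\]
Here $c_n>0$, $\Delta$ is the Vandermonde determinant, and $dU$ is Haar measure on the $n\times n$ unitary group.
The integral is positive and nondecreasing in each $t_k$.
For $0<t_0<\dots<t_p$, Cramer's rule gives $f(0)=\sum_kd_kf(t_k)$, where $d_k$ is the determinant with $t_k$ replaced by zero, divided by the original determinant.
Therefore
\begin{equation}\label{eq:lagrange}
 |d_k|\le\prod_{j\ne k}\frac{t_j}{|t_j-t_k|}.
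\end{equation}
The right side is the modulus of the $k$-th Lagrange basis polynomial at zero, whose sign is $(-1)^k$.

Let $\alpha=1+2\eps$, define $\xi>0$ by $\cT_p(1+2\xi)=\alpha$, and put $H=\alpha/\xi$.
For $s\in(0,\alpha)$, take
\[
 t_k=s+H\sin^2\frac{k\pi}{2p},\quad k=0,\dots,p.
\]
The polynomial $\cT_p(1-2(t-s)/H)$ equals $(-1)^k$ at $t_k$.
Hence~\eqref{eq:lagrange} gives $\sum_k|d_k|\le\cT_p(1+2s/H)\le\alpha$, and
\begin{equation}\label{eq:avg}
 |f(0)|\le\cT_p(1+2s/H)\,\eta+\alpha\sum_k(|f(t_k)|-\eta)_+.
\end{equation}
Since $\xi\le\eps/p^2$, consecutive nodes are at least $H\sin^2(\pi/(2p))\ge H/p^2\ge\alpha$ apart.
Thus the nodes sweep disjoint subintervals of $[0,H+\alpha]$ as $s$ varies.
By convexity, the mean of $\cT_p(1+2s/H)$ over $(0,\alpha)$ is at most $1+\eps$.
Averaging~\eqref{eq:avg} gives~\eqref{eq:star} with $R=H+\alpha$.

Finally, $\cT_p(1+2\xi)=1+2\sinh^2(p\operatorname{arsinh}\sqrt\xi)$ implies
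\[
 p\sqrt\xi\ge\operatorname{arsinh}\sqrt\eps\ge\sqrt{\eps/(1+\eps)}.
\]
Hence $R\le(1+2\eps)(1+p^2(1+\eps)/\eps)\le p^2/\eps+5n^2$.

\emph{Proof of~\eqref{eq:sector}.}
Let a real $h\in\cE_{n,\kappa}$ satisfy~\eqref{eq:h}, so that $|h|\le2$ on $[0,1/2]$.
For $t\in[0,1/4]$, applying~\eqref{eq:markov} to $s\mapsto h(t+s/(4n))$ gives $|h'(t)|\le D\triangleq Cn^2(\sqrt n+\kappa)$.
We may take $D\ge2$.
Then $h\ge1-\eps/2\ge1/(1+\eps)$ on $[0,\eps/(2D)]$, and Lemma~\ref{lem:level} gives $R_{n,\kappa}(1+\eps)\le4D/\eps$.
\end{IEEEproof}

\subsection{Example}
For the double integrator, the kernel in~\eqref{eq:kernel} is explicit.
Let $0<\eps\le1$ and $R=1/\eps+1+\eps/2$.
Take $g=1$ on $[0,1+\eps/2]$, $g=-1$ on $[R-\eps/2,R]$, and $g=0$ elsewhere.
Then $\int g=1$, $\int sg(s)\,ds=0$, and $\|g\|_{L^1}=1+\eps$.
The postponed action is made slightly too strong, and a short pulse corrects it much later.

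Longer chains show that the factor $n^2$ in Corollary~\ref{cor:value} is needed even for $m=2$ and $\beta=1$.
Consider $y^{(n)}=u_1+u_2$ and the transfer to the origin made by $u_1=u_2=1$ on $[0,1]$, so that $T_2^*\le1$.
Suppose that a $1$-sparse control makes this transfer in time $L$.
By~\eqref{eq:steer}, every nonzero real polynomial $p$ of degree less than $r=\lceil n/2\rceil$ satisfies $2\int_0^1p^2\le\int_0^Lp^2$.
Hence $L>1$ and
\[
 \int_0^Ltp^2\,dt\ge\int_1^Lp^2\,dt\ge\frac12\int_0^Lp^2\,dt.
\]
Take $p(t)=P_r(1-2t/L)/(t-t_1)$, where $t_1$ is the smallest zero of the numerator.
Orthogonality gives $\int_0^L(t-t_1)p^2\,dt=0$, so $t_1\ge1/2$.
The largest zero of $P_r$ exceeds $\cos(2\pi/(2r+1))$ by Bruns' inequality~\cite[Theorem~6.21.2]{Sze}, so $t_1\le L\pi^2/(2r+1)^2$.
We conclude that $T_1^*\ge n^2/20$.
Going from two channels to one thus multiplies the minimum time by at least $n^2/20$.

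\section{Application to Rebalancing of Mobility Networks}\label{sec:app}
\subsection{Problem Formulation}
Consider the sharing system of~\cite[Section~V]{ISK} with $s\ge2$ stations and constant coefficients.
Let $v_i$ be the expected number of vehicles at station $i$.
Under the price rule of that model, the customer flow from $j$ to $i$ is $\theta_{ij}(\lambda_{ji}v_j-\lambda_{ij}v_i)$, where $\theta_{ij},\lambda_{ij}\ge0$.
The staff add a flow $u_{ij}\in[0,1]$.
We simplify the model by neglecting travel times, so that arrivals equal departures on each route.
This gives
\begin{equation}\label{eq:mob}
 \dot v_i=\sum_{j\ne i}\bigl[(\theta_{ij}+\theta_{ji})(\lambda_{ji}v_j-\lambda_{ij}v_i)+u_{ij}-u_{ji}\bigr].
\end{equation}
The staff may be confined to any given set of two-way routes, and $\beta$ teams can carry out a plan if it is $\beta$-sparse.
As in~\cite[Problem~3]{ISK}, no state constraint is imposed.

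\subsection{Analysis}
The inputs of~\eqref{eq:mob} are nonnegative.
However, the two directions of a route have opposite effects, so the obstruction in Remark~\ref{rmk:needed} does not arise.

\begin{theorem}\label{thm:mob}
Suppose that a plan $u$, with any number of teams, steers~\eqref{eq:mob} in time $T$ to an equilibrium of the uncontrolled system.
Let $V=\|u\|_{L^0}$, $\beta\ge1$, and $0<\eps\le1$.
Then $\beta$ teams can make the same transfer on the same two-way routes, with $L^0$ cost at most $(1+\eps)V$, within time
\[
 T+\frac{Cs^3}{\eps}\max\Bigl\{T,\frac V\beta\Bigr\}.
\]
If $\lambda_{ij}=\lambda_{ji}$ for all $i,j$, then $s^3$ can be replaced by $s^2$.
\end{theorem}
\begin{IEEEproof}
The matrix $A$ of~\eqref{eq:mob} has nonnegative off-diagonal entries and zero column sums, so $I+\xi A^\top$ is stochastic for small $\xi>0$.
By~\cite{DD}, every eigenvalue $\zeta$ of an $s\times s$ stochastic matrix satisfies $|\im\zeta|\le(1-\re\zeta)\cot(\pi/s)$.
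Also $\re\zeta\le1$, and hence $A\in\cA_{s,\kappa}$ with $\kappa=s/\pi$.
If $\lambda_{ij}=\lambda_{ji}$, then $A$ is symmetric and $A\in\cA_{s,0}$.

Regard $u_{ij}-u_{ji}\in[-1,1]$ as one input for each two-way route.
This control has $L^0$ cost at most $V$ and $\tau_\beta\le\max\{T,V/\beta\}$.
If it is not already $\beta$-sparse, replace it using Theorem~\ref{thm:damped}.
Then split each input into its positive and negative parts.
This gives a plan for~\eqref{eq:mob} with the same $L^0$ and $\ell^0$ norms.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
We have quantified the effect of an $\ell^0$ constraint on maximum hands-off transfers to an equilibrium, for time-invariant systems with two-sided inputs and no eigenvalue in the open right half-plane.
The constraint costs nothing in the limit of a long horizon, but approaching this limit can take exponential time.
For polynomial extensions of at least $5n^2\tau$, the worst-case cost factor has exact order $\sqrt n$.
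If the eigenvalues lie in a fixed sector, a polynomial extension suffices for any fixed factor above one.
We do not know whether the factor $\log K$ in Theorem~\ref{thm:main}(ii) is needed, nor the exact exponent of $1/\eps$ in Theorem~\ref{thm:main}(iv).
The mobility model with positive travel times is not covered, because its opposite routes no longer have opposite effects.

\end{document}
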